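# Depth replaces width, unit for unit, in removing bad local minima of complex ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a residual network (ResNet) with complex weights has no bad local minimum once its hidden units, counted over all blocks, are as many as the scalar targets. The depth and the widths are otherwise arbitrary, and one unit per block is allowed. The result holds throughout the parameter space for the tanh, sigmoid and sine activations, for almost all training inputs, for *all* targets, and for every convex differentiable loss. It follows from an open mapping theorem whose threshold is exact for a single output: the map from the weights to the $m$ predictions is open if and only if there are at least $m$ hidden units. The proof uses the Ax–Schanuel theorem to show that stacked blocks behave algebraically like the single residual unit of Kawaguchi and Bengio. With real weights the conclusion is false, but the same method shows that sufficiently flat local minima of invertible ResNets are global.

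## 1. Introduction

Residual networks obtain much of their capacity by stacking blocks (He, Zhang, Ren, & Sun, 2016). Global results on loss landscapes, in contrast, mostly rely on width. With $m$ training examples, they ask for a single layer with about $m$ units (Li, Ding, & Sun, 2022; Nguyen & Hein, 2017; Venturi, Bandeira, & Bruna, 2019). The units may be spread over several layers if each has its own trainable connection to the output (Nguyen, Mukkamala, & Hein, 2019). A ResNet has no such connections: the weights that carry a unit to the output also feed it into every later block.

Shamir (2018) and Kawaguchi and Bengio (2019) proved that every local minimum of the model $W(x+Vz(x,\theta))$ is at least as good as the best linear predictor. Kawaguchi and Bengio also asked which properties of an optimization problem survive when a model is made deep. Their proof requires the features $z$ to be independent of $V$, which fails when blocks are stacked. For stacked blocks, Yun, Sra, and Jadbabaie (2019) recovered the comparison with linear predictors under geometric conditions on the parameters. Global optimality is known for linear blocks near the identity (Hardt & Ma, 2017), in function space (Bartlett, Evans, & Long, 2018), and in a mean-field limit (Lu, Ma, Lu, Lu, & Ying, 2020). These results leave open whether finitely many narrow nonlinear blocks can remove all bad local minima.

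With real weights, even a very wide layer does not do so (Ding, Li, & Sun, 2022). Complex weights, which are used in deep learning (Trabelsi et al., 2018) and in quantum physics (Carleo & Troyer, 2017), are more promising. Nitta (2013) found that they turn certain local minima into saddle points. Liu (2021) proved that shallow complex networks with quadratic activation have no bad local minima, and conjectured the same for deeper networks and for tanh and sigmoid activations.

This paper proves that stacked complex ResNets with $d_y$ outputs have no bad local minima when they contain $md_y$ hidden units in total, for almost all inputs. The benchmark is thereby raised from the best linear predictor to the best possible predictions, with no wide layer and no bound on the weights. This confirms Liu's conjecture for these ResNets, and we show that some condition on the size is necessary. The underlying open mapping theorem applies to arbitrary objectives, including non-convex ones and those without targets. Our results concern the landscape and give no convergence guarantee for an algorithm.

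## 2. Preliminaries

### 2.1. Model

The network has $H$ blocks and $d_z$ hidden units in total. Given integers $0=n_0<n_1<\dots<n_H=d_z$, block $l$ consists of the units $j$ with $n_{l-1}<j\le n_l$. An input $x$ of dimension $d_x$ is processed as

$$x^{(0)}=x,\qquad x^{(l)}=x^{(l-1)}+\sum_{n_{l-1}<j\le n_l}v_j\,\sigma\big(u_j^\top x^{(l-1)}+b_j\big),\qquad h(x,W,\theta)=Wx^{(H)}. \tag{1}$$

Here $W\in\mathbb C^{d_y\times d_x}$, and $\theta\in\mathbb C^p$ collects all $v_j,u_j\in\mathbb C^{d_x}$ and $b_j\in\mathbb C$, so that $p=(2d_x+1)d_z$. The activation $\sigma$ is meromorphic on $\mathbb C$ and is not a polynomial. Transposes carry no complex conjugation.

Let $V=[v_1\ \cdots\ v_{d_z}]$, and let $z(x,\theta)\in\mathbb C^{d_z}$ list the activations of all units. Summing Eq. (1) over the blocks gives

$$h(x,W,\theta)=W\big(x+Vz(x,\theta)\big). \tag{2}$$

This has the form studied by Kawaguchi and Bengio (2019), except that $V$ is now part of $\theta$.

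### 2.2. Optimization problem

Given inputs $X=[x_1\ \cdots\ x_m]\in\mathbb R^{d_x\times m}$ and targets $y_1,\dots,y_m$, we minimize

$$L(W,\theta)=\frac1m\sum_{i=1}^m\ell\big(h(x_i,W,\theta),y_i\big)$$

over all $W$ and all $\theta\in\Omega$. Here $\Omega\subseteq\mathbb C^p$ is the open set on which no pre-activation of a training input is a pole of $\sigma$. Our benchmark is

$$L^*=\frac1m\sum_{i=1}^m\inf_{h}\ell(h,y_i),$$

which no model can improve upon.

We write $X^{(l)}\in\mathbb C^{d_x\times m}$ for the matrix of the states $x_i^{(l)}$, and $Z\in\mathbb C^{d_z\times m}$ for the matrix of the features $z(x_i,\theta)$. Thus $X^{(H)}=X+VZ$. Examples $i\ne i'$ *collide* at level $l$ if $x_i^{(l)}=x_{i'}^{(l)}$. They then collide at all later levels. We call $\theta$ *collision-free* if no examples collide at level $H-1$.

### 2.3. Background

The earlier guarantee uses the following assumptions.

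**PA1.** The features $z$ in Eq. (2) do not depend on $V$.

**PA2.** The loss is convex and differentiable in $h$, and $d_y\le\min(d_x,d_z)$.

**Proposition 1** (Kawaguchi & Bengio, 2019). *For real weights, under PA1 and PA2, the loss at a local minimum equals the infimum of the loss over the predictors $R^{(1)}x+R^{(2)}z$, with $z$ held fixed.*

The proof moves $V$ in directions that leave the predictions unchanged, and applies the first-order conditions again at the new points. We use this device, and we extend its viewpoint by studying the entire *fiber* of parameters that give the same predictions. We rely on two classical theorems.

**Proposition 2** (Ax–Schanuel; Ax, 1971, Theorem 3). *Let $f_1,\dots,f_q$ be holomorphic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(f_1,\dots,f_q,e^{f_1},\dots,e^{f_q})$ over $\mathbb C$ is at least $q$ plus the generic rank of the Jacobian of $(f_1,\dots,f_q)$.*

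**Proposition 3** (Remmert; see Fischer, 1976, Chapter 3). *A holomorphic map from an open subset of $\mathbb C^p$ to $\mathbb C^N$ is open if and only if all its fibers have codimension at least $N$.*

Openness was introduced as a tool for loss landscapes by Nouiehed and Razaviyayn (2018), who applied it to linear and pyramidal networks. In algebraic geometry, Glazer and Hendel (2021) proved that high convolution powers of dominant morphisms to an algebraic group are flat, and hence open. The blocks in Eq. (1) are neither algebraic nor invertible, so their theorem does not apply here.

## 3. Main results

Section 3.1 treats local minima, and Section 3.2 gives the open mapping theorem. Section 3.3 considers other activations and real weights.

### 3.1. Result for arbitrary depth and arbitrary widths

**Assumption A1.** The output dimension satisfies $d_y\le d_x$.

**Assumption A2.** For each $y$, the function $\ell(\cdot,y)$ is convex and differentiable on $\mathbb C^{d_y}\cong\mathbb R^{2d_y}$.

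**Assumption A3.** The activation is $\sigma(t)=R(e^{\omega t})$ for a nonconstant rational function $R$ and a complex number $\omega\ne0$.

Assumption A2 covers the squared loss. It also covers the logistic and cross-entropy losses applied to $\operatorname{Re}h$, in which case the inputs, predictions and targets are all real. Assumption A3 covers tanh, sigmoid, sine and the exponential.

**Theorem 1.** *Let Assumptions A1–A3 hold, and let $d_z\ge md_y$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^{d_x\times m}$, independent of the targets and of the loss, such that for $X\notin\mathcal N$ every local minimum of $L$ satisfies*

$$L(W,\theta)=L^*.$$

*For arbitrary $X$, the same holds at every collision-free local minimum.*

**Remark 1** (On the assumptions). Appendix C shows that Theorem 1 fails with real weights, and that the null set cannot be dropped. For $d_x=d_y=1$, it also shows that bad local minima exist when $2\le d_z\le m/2-2$. In that case the size condition is optimal up to a factor of about two.

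**Remark 2** (On existence). Suppose that $d_y<d_x$, that $d_z\ge m$, and that the inputs are distinct. Then every matrix of predictions is attained, so a global minimum exists whenever each $\ell(\cdot,y_i)$ has one. To see this, choose $u$ with distinct values $u^\top x_i$. Take all $u_j$ parallel to $u$, all $v_j$ in $\ker u^\top$, and $W$ surjective on $\ker u^\top$. Then $Z$ does not depend on $V$, and Lemma 1 below lets us give it rank $m$.

### 3.2. Result for arbitrary objectives

**Theorem 2.** *Let Assumption A3 hold. For $Q\in\mathbb C^{k\times d_x}$ of rank $k\ge1$, define $F_Q:\Omega\to\mathbb C^{k\times m}$ by $F_Q(\theta)=QX^{(H)}$.*

*(i) If $d_z\ge km$, then $F_Q$ is open for all $X$ outside a null set that does not depend on $Q$. For arbitrary $X$, it is open on the set of collision-free parameters.*

*(ii) If $d_z<m$, then $F_Q$ is not open for any $X$.*

For $k=1$ the threshold is exactly $m$, however the units are divided among the blocks.

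**Remark 3** (On what depth preserves). Take $Q=I$, $d_z\ge md_x$ and $X$ outside the null set. Let $\Psi(X^{(H)},\eta)$ be any objective, where $\eta$ contains the parameters of an arbitrary head. By openness, a local minimum in $(\theta,\eta)$ is also a local minimum when $X^{(H)}$ is treated as a free variable. The blocks therefore add no new local minimum value to any such problem.

**Remark 4** (On skip connections). In a network without skip connections, setting one weight matrix to zero makes all predictions equal. If that matrix has fewer than $k(m-1)$ entries, this gives a fiber of codimension less than $km$. Such a network is not open at any depth.

### 3.3. Results for other activations and for real weights

For blocks with one unit, Assumption A3 can be dropped at the cost of more depth. This covers GELU and SiLU.

**Theorem 3.** *Let $\sigma$ be any non-polynomial meromorphic function, and let each block have one unit. For $X$ outside a null set, $F_Q$ is open for every $Q\in\mathbb C^{k\times d_x}$ of rank $k$ such that*

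$$H\ge m(2k+1+\ln d_x).$$

*If this inequality holds for $k=d_y$, then under Assumptions A1 and A2 every local minimum has the value $L^*$.*

With real weights, a fiber can be much smaller than a count of equations suggests. For invertible networks, we show that a bad local minimum must lie in such a fiber.

**Theorem 4.** *Let Assumptions A2 and A3 hold, with $\sigma$ real and finite on $\mathbb R$, and restrict weights and predictions to be real. Let $(W,\theta)$ be a collision-free local minimum with $L(W,\theta)>L^*$. Suppose that $W$ has rank $d_y$ and that each block has an invertible Jacobian at each training state. Then, near $\theta$, the real fiber of $F_W$ through $\theta$ has codimension at least $d_z/2$.*

A regular fiber has codimension $md_y$. Hence, when $d_z>2md_y$, a local minimum of this type is global if it is at least as flat as a regular fiber.

## 4. Proof idea and additional results

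This section states four lemmas and explains how they fit together. Complete proofs are in Appendices A and B. The first lemma is standard (cf. Leshno, Lin, Pinkus, & Schocken, 1993).

**Lemma 1** (Spanning). *If $\xi_1,\dots,\xi_\kappa\in\mathbb C^{d_x}$ are distinct, then the vectors $(\sigma(u^\top\xi_i+b))_{i\le\kappa}$ span $\mathbb C^\kappa$, even when $u$ and $b$ are restricted to be real.*

**Lemma 2** (Cost of collisions). *Suppose that Assumption A3 holds or that each block has one unit.*

*(i) For fixed weights, each block has discrete fibers as a function of its input.*

*(ii) For $X$ outside a null set $\mathcal N$, the inputs are distinct and the following holds for every $l$ and every partition of the examples into $\kappa$ classes. The weights of the first $l$ blocks for which $x_i^{(l)}$ is constant on each class form a set of codimension at least $d_x(m-\kappa)$.*

The next two lemmas use Assumption A3 and allow arbitrary complex inputs. A *patch* is a complex submanifold $\mathcal M\subset\Omega$ that is biholomorphic to a ball. We regard weights, states and features as elements of the field $K$ of meromorphic functions on $\mathcal M$. We write $\operatorname{td}(\cdot)$ for the transcendence degree over $\mathbb C$, and $\operatorname{td}(\cdot/\mathbb F)$ for that over a subfield $\mathbb F$.

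For a unit $j$ in block $l$, define

$$\bar x_{ji}=(x_i^{(l-1)},1),\qquad t_{ji}=\omega(u_j^\top x_i^{(l-1)}+b_j),\qquad E_{ji}=e^{t_{ji}}.$$

Then $Z_{ji}=R(E_{ji})$. Write $E_j=(E_{ji})_{i\le m}$ and $E=(E_j)_{j\le d_z}$. Let $q$ be the dimension of the $\mathbb Q$-span of all $t_{ji}$ in $K/\mathbb C$, and put

$$A_j=\Big\{\alpha\in\mathbb Q^m:\ \sum_i\alpha_it_{ji}\in\mathbb C+\operatorname{span}_{\mathbb Q}\{t_{j'i}:j'>j,\ i\le m\}\Big\},\qquad q_j=m-\dim A_j.$$

Filtering the span by $j$ shows that $\sum_jq_j=q$. We call unit $j$ *tied* if $\sum_i\alpha_i\bar x_{ji}\ne0$ for some $\alpha\in A_j$, and we let $\tau$ be the number of tied units. Finally, $N^{(l)}\subset\mathbb C^m$ is the span of the vectors $e_i-e_{i'}$ over the pairs that collide at level $l$ throughout $\mathcal M$.

**Lemma 3** (Algebraic decoupling). *Let $\mathcal M$ be a patch of codimension $c$.*

*(i) $\operatorname{td}(\theta,E)\ge p+q-c$.*

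*(ii) $\operatorname{td}(V,E)\ge d_xd_z+q+\tau-c$.*

*(iii) Let unit $j$ lie in block $l$, and let $\mathbb F\subseteq K$ be a field containing $\mathbb C$ and all $E_{j'}$ with $j'>j$. Then $\operatorname{td}(E_j/\mathbb F)\le q_j$. The inequality is strict if $j$ is not tied and $\sum_i\lambda_iZ_{ji}=0$ for some $\lambda\in\mathbb F^m$ outside the $K$-span of $N^{(l-1)}$.*

**Lemma 4** (Cost of fixing predictions). *Let $\mathcal M$ be a patch of codimension $c$, and let $Q\in\mathbb C^{k\times d_x}$ have rank $k\ge1$. Let $\Lambda\subseteq\mathbb C^m$ be a subspace such that $QX^{(H)}\lambda$ is constant on $\mathcal M$ for each $\lambda\in\Lambda$. Let $\rho$ be the generic rank of $Z|_\Lambda$ on $\mathcal M$.*

*(i) $c\ge k\rho$.*

*(ii) If $\rho<\dim\Lambda$ and $Z$ is generically injective on $N^{(H-1)}$, then $c\ge d_z$.*

### 4.1. Proof overview of lemmas

The features in Eq. (2) depend on $V$, but only through exponentials. By Proposition 2, each algebraic relation between weights and exponentials costs one dimension of the patch, unless it comes from a rational linear relation among pre-activations. This way of counting is familiar from the theory of exponential fields (Zilber, 2005). The residual structure lets us charge the linear relations as well: every state lies in $\mathbb C(V,E)$, so each tied unit gives an equation for its incoming weights. Lemma 3(ii) thus serves as a substitute for PA1.

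We can then treat $Q(X+VZ)=\text{constant}$ as a linear system in $V$. If $Z$ has rank $m$, the system costs $km$ dimensions. If $Z$ has a kernel vector that is not explained by collisions, every unit must annihilate that vector, and this costs one dimension per unit.

### 4.2. Proof overview of theorems

Without collisions, Lemma 4 shows that every fiber of $F_Q$ has codimension at least $\min(km,d_z)$, and Proposition 3 gives Theorem 2. With collisions, we cut the network at the last level whose accumulated codimension is at least its accumulated number of units. We use Lemma 2 before the cut and Lemma 4 after it.

Openness reduces Theorem 1 to a product of two free matrices, where the argument of Kawaguchi and Bengio handles a singular $W$. Theorem 3 instead tracks the dimension of the set of states from block to block. Theorem 4 applies Lemma 3 to the backpropagation equations.

## 5. Conclusion

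In complex ResNets, stacking narrow blocks removes all bad local minima. For one output, the parameterization becomes open at exactly the same number of units as for a single wide layer. The decoupled model of Kawaguchi and Bengio, which differs from a stacked ResNet as a function of the weights, correctly predicts the dimensions of its fibers.

Several questions remain. For $k>1$, we have only located the threshold for openness between $m$ and $km$. Our proofs do not cover ReLU or wide GELU blocks. They also do not exclude slow escape from saddle points or divergence of the weights during training.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Choose a real $u$ with distinct values $u^\top\xi_i$. Choose a real $b$ at which $\sigma$ and all its derivatives are finite and nonzero; only countably many $b$ fail. If $\sum_i\lambda_i\sigma(s\,u^\top\xi_i+b)=0$ for all small real $s$, then differentiation at $s=0$ gives $\sum_i\lambda_i(u^\top\xi_i)^r=0$ for every $r\ge0$. By the Vandermonde determinant, $\lambda=0$. □

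**Proof of Lemma 2.** (i) A fiber that is not discrete contains a nonconstant holomorphic disk $x(s)$. On this disk,

$$x(s)=\text{constant}-\sum_jv_j\,\sigma(u_j^\top x(s)+b_j). \tag{A.1}$$

In particular, some pre-activation is nonconstant.

Under Assumption A3, let $q\ge1$ be the $\mathbb Q$-rank modulo constants of the functions $t_j=\omega(u_j^\top x(s)+b_j)$. The field generated over $\mathbb C$ by the $e^{t_j}$ has transcendence degree at most $q$. By Eq. (A.1) it contains every $t_j$, so Proposition 2 makes its degree at least $q+1$. This is a contradiction.

For a block with one unit, put $t=u^\top x(s)+b$. Eq. (A.1) makes $t+(u^\top v)\sigma(t)$ constant while $t$ varies. This is impossible because $\sigma$ is not affine.

(ii) Let $\theta_{\le l}\in\mathbb C^{p_l}$ denote the weights of the first $l$ blocks, and allow $X$ to be complex. On the open set where $X^{(l)}$ is defined, the prescribed collisions cut out an analytic set $\mathcal Y$ of pairs $(X,\theta_{\le l})$. By (i), the map $(X,\theta_{\le l})\mapsto(X^{(l)},\theta_{\le l})$ has discrete fibers. Hence $\dim\mathcal Y\le\kappa d_x+p_l$.

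Cover $\mathcal Y$ by countably many complex submanifolds, each of which is mapped by the projection to $X$ submersively onto a submanifold. An image of dimension less than $md_x$ lies locally in the zero set of a nonzero holomorphic function, so it meets $\mathbb R^{d_x\times m}$ in a null set. For every other real $X$, the slice of $\mathcal Y$ has dimension at most $p_l-d_x(m-\kappa)$.

Let $\mathcal N$ be the union of these null sets over all $l$ and all partitions, together with the matrices that have a repeated column. □

**Proof of Lemma 3.** (i) Choose $q$ of the $t_{ji}$ that form a basis of their $\mathbb Q$-span in $K/\mathbb C$. Add $s$ coordinates of $\theta$ to obtain a basis of the span of all $t_{ji}$ and all coordinates. The Jacobian of these $q+s$ functions has rank $\dim\mathcal M=p-c$.

By Proposition 2, these functions and their exponentials have transcendence degree at least $q+s+p-c$. Discarding the exponentials of the $s$ coordinates lowers the degree by at most $s$. All remaining functions lie in $\mathbb C(\theta,E)$, which proves (i).

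(ii) Every state has its entries in $\mathbb C(V,E)$, because

$$x_i^{(l)}=x_i+\sum_{j\le n_l}v_jR(E_{ji}).$$

Adjoin the pairs $(u_j,b_j)$ to $\mathbb C(V,E)$ in decreasing order of $j$. Each pair adds at most $d_x+1$ to the transcendence degree.

Suppose that $j$ is tied, with witness $\alpha\in A_j$. Then

$$\sum_i\alpha_it_{ji}=\omega\,(u_j,b_j)^\top\sum_i\alpha_i\bar x_{ji}$$

belongs to the field constructed so far, by the definition of $A_j$. This is a nontrivial linear equation for $(u_j,b_j)$ over that field, so the pair adds at most $d_x$. Therefore $\operatorname{td}(\theta,E)\le\operatorname{td}(V,E)+(d_x+1)d_z-\tau$, and (ii) follows from (i).

(iii) Let $\overline{\mathbb F}\subseteq\overline K$ be algebraic closures. The $E_{ji}$ generate a subgroup of $\overline K^{\times}/\overline{\mathbb F}^{\times}$ that is finitely generated and torsion-free. It is therefore free, say of rank $r$. Choose monomials $Y_1,\dots,Y_r$ in the $E_{ji}$ that represent a basis. Then

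$$E_{ji}=a_iY^{\gamma_i},\qquad a_i\in\overline{\mathbb F}^{\times},\quad\gamma_i\in\mathbb Z^r,$$

and the $\gamma_i$ span $\mathbb Q^r$. For an integer vector $\alpha\in A_j$, some positive power of $\prod_iE_{ji}^{\alpha_i}$ lies in $\mathbb F$, so $\sum_i\alpha_i\gamma_i=0$. Consequently $\operatorname{td}(E_j/\mathbb F)\le r\le q_j$.

Now suppose that $\operatorname{td}(E_j/\mathbb F)=q_j$ and that $j$ is not tied. Then $r=q_j$, the $Y_s$ are algebraically independent over $\overline{\mathbb F}$, and the rational relations among the $\gamma_i$ are exactly $A_j$. Every such relation therefore also holds among the $\bar x_{ji}$. The last coordinate of $\bar x_{ji}$ is $1$. It follows that each $\gamma_i$ is nonzero, and that $\gamma_i$ and $\gamma_{i'}$ are linearly independent whenever $x_i^{(l-1)}\ne x_{i'}^{(l-1)}$ in $K^{d_x}$.

Suppose that $\lambda$ is as in the statement. Collecting the examples with equal states gives

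$$\sum_{i\in I}\lambda_i'R(a_iY^{\gamma_i})=0, \tag{A.2}$$

where $I$ contains one example per class and $\lambda_i'$ is the sum of $\lambda$ over that class. Some $\lambda'_{i_0}$ is nonzero, because $\lambda$ lies outside the $K$-span of $N^{(l-1)}$.

For each $i\in I\setminus\{i_0\}$, choose $\beta\in\mathbb Q^r$ with $\beta^\top\gamma_i=0$ and $\beta^\top\gamma_{i_0}=1$, and apply the derivation $\sum_s\beta_sY_s\,\partial/\partial Y_s$ to Eq. (A.2). This removes the $i$-th term and keeps every other term a function of its own monomial. At the end we obtain

$$\lambda'_{i_0}\tilde R(a_{i_0}Y^{\gamma_{i_0}})=0,\qquad \tilde R(\zeta)=\Big(\zeta\frac d{d\zeta}\Big)^{|I|-1}R(\zeta).$$

The rational function $\tilde R$ is nonzero, since $R(e^t)$ is not a polynomial in $t$. Its argument is transcendental over $\overline{\mathbb F}$. This is a contradiction. □

**Proof of Lemma 4.** Choose $\lambda^1,\dots,\lambda^\rho\in\Lambda$ such that the vectors $Z\lambda^s$ are linearly independent over $K$. Each vector

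$$QV(Z\lambda^s)=QX^{(H)}\lambda^s-QX\lambda^s$$

is constant. These are $k\rho$ independent linear equations for $V$ over $\mathbb C(E)$, so $\operatorname{td}(V,E)\le\operatorname{td}(E)+d_xd_z-k\rho$. By Lemma 3(ii),

$$c\ge k\rho+\tau+q-\operatorname{td}(E). \tag{A.3}$$

Lemma 3(iii) gives $\operatorname{td}(E)\le\sum_jq_j=q$, which proves (i).

For (ii), choose $\lambda^0\in\Lambda$ outside the span of $\lambda^1,\dots,\lambda^\rho$. There are $\mu_1,\dots,\mu_\rho\in K$ such that the nonzero vector $\lambda=\lambda^0-\sum_s\mu_s\lambda^s$ satisfies $Z\lambda=0$. By the injectivity assumption, $\lambda$ lies outside the $K$-span of $N^{(H-1)}$, and hence outside that of each $N^{(l-1)}\subseteq N^{(H-1)}$.

Start from $\mathbb C(\mu_1,\dots,\mu_\rho)$ and adjoin the $E_j$ in decreasing order of $j$. The strict inequality of Lemma 3(iii) applies to each of the $d_z-\tau$ units that are not tied. Thus

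$$\operatorname{td}(E)\le\rho+q-(d_z-\tau).$$

Eq. (A.3) now gives $c\ge(k-1)\rho+d_z\ge d_z$. □

## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** We use Theorem 2, which is proved next. Let $(W,\theta)$ be a local minimum. By Assumption A1, we can write $W=AQ$, where $A$ is square and $Q\in\mathbb C^{d_y\times d_x}$ has rank $d_y$. Put $B=F_Q(\theta)$. For $Y\in\mathbb C^{d_y\times m}$ with columns $Y_i$, let $\Psi(Y)=\frac1m\sum_i\ell(Y_i,y_i)$.

Since $F_Q$ is open near $\theta$, the pair $(A,B)$ is a local minimum of $\Psi(AB)$ with both factors free. Let $G$ be the gradient of $\Psi$ at $AB$ for the real inner product $\operatorname{Re}\operatorname{tr}(Y^*Y')$, where $*$ denotes the conjugate transpose. The first-order conditions are

$$A^*G=0,\qquad GB^*=0.$$

If $A$ is invertible, then $G=0$. Otherwise we use the perturbation of Kawaguchi and Bengio (2019). Take $a\ne0$ with $Aa=0$. For all small $\beta\in\mathbb C^m$, the pair $(A,B+a\beta^*)$ has the same product and is therefore also a local minimum. Its first-order condition gives $G\beta a^*=0$. Hence $G=0$ in this case too. Convexity now yields $L(W,\theta)=\inf\Psi=L^*$. □

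**Proof of Theorem 2.** For (ii), the set $\{\theta\in\Omega:QV=0\}$ is nonempty, lies in one fiber, and has codimension $kd_z<km$. By Proposition 3, $F_Q$ is not open.

For (i), suppose that $F_Q$ is not open. By Proposition 3, some fiber contains a patch $\mathcal M$ of codimension $c<km$.

*Choice of the cut.* After replacing $\mathcal M$ by a smaller open patch, we may assume that each projection $\theta\mapsto\theta_{\le l}$ has constant rank on $\mathcal M$, and that the set of colliding pairs at each level is constant. Let $c_l$ be the codimension of the local image of this projection, so that $c_0=0$ and $c_H=c$. Let $\kappa_l$ be the number of distinct states at level $l$. For $X\notin\mathcal N$, Lemma 2 and $k\le d_x$ give

$$c_l\ge k(m-\kappa_l). \tag{B.1}$$

On the collision-free set, Eq. (B.1) holds trivially for every $X$ and every $l<H$.

Let $l$ be the largest index with $c_l\ge n_l$. It exists because $c_0=n_0=0$. It is less than $H$ because $c<km\le d_z$.

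*The network after the cut.* Fix $\theta_{\le l}$ at its value at some point of $\mathcal M$, and let $\mathcal M'$ be a small patch that is open in the resulting slice. View blocks $l+1,\dots,H$ as a ResNet whose inputs are the $\kappa_l$ distinct, now constant, states at level $l$. For $r>l$, the projection of $\mathcal M'$ to the weights of blocks $l+1,\dots,r$ has rank equal to the difference of the ranks of the projections to $\theta_{\le r}$ and $\theta_{\le l}$. Its local image is therefore a patch of codimension $c_r-c_l$.

Let $Z_r$ be the feature matrix of blocks $l+1,\dots,r$ on these inputs. Let $N^{(r)}\subseteq\mathbb C^{\kappa_l}$ be their collision space at level $r$, so that $N^{(l)}=0$. Set

$$\Lambda_r=N^{(r)}\quad(l<r<H),\qquad \Lambda_H=\mathbb C^{\kappa_l}.$$

For $\lambda\in\Lambda_r$, the vector $QX^{(r)}\lambda$ is constant on $\mathcal M'$. Indeed, it is zero if $r<H$, and for $r=H$ we are inside a fiber.

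*Case 1: $Z_H$ is generically injective.* Lemma 4(i) gives $c-c_l\ge k\kappa_l$. Adding Eq. (B.1) gives $c\ge km$, a contradiction.

*Case 2: $Z_H$ is not generically injective.* Let $r>l$ be the least index for which $Z_r$ is not generically injective on $\Lambda_r$. Then $Z_r$ is generically injective on $N^{(r-1)}$. For $r=l+1$ this holds because $N^{(l)}=0$. For larger $r$ it holds by minimality, since $Z_r$ contains the rows of $Z_{r-1}$.

Lemma 4(ii), applied to blocks $l+1,\dots,r$, gives $c_r-c_l\ge n_r-n_l$. Hence $c_r\ge n_r$, which contradicts the maximality of $l$. □

**Proof of Theorem 3.** Let $X\notin\mathcal N$, and suppose that a fiber of $F_Q$ contains a patch $\mathcal M$ of codimension $c<km$. Define $c_l$ and $\kappa_l$ as above, so that Eq. (B.1) holds. Write $\theta_l$ for the weights of block $l$, and put $\delta_l=c_l-c_{l-1}\ge0$.

We work near a point of $\mathcal M$ where all the maps $X^{(l)}$ and $(X^{(l-1)},\theta_l)$ have locally constant rank. Let $S_l$ and $T_l$ be their local images. The manifold $S_l$ lies in the linear space $\Delta_l$ of matrices whose columns agree on each collision class at level $l$. Put

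$$a_l=\dim\Delta_l-\dim S_l=d_x\kappa_l-\dim S_l.$$

*An arbitrary block.* The image of $\mathcal M$ under $\theta_{\le l}$ has codimension $\delta_l$ in the product of its image under $\theta_{\le l-1}$ with $\mathbb C^{2d_x+1}$. This product maps submersively to $S_{l-1}\times\mathbb C^{2d_x+1}$, so $T_l$ has codimension at most $\delta_l$ there. By Lemma 2(i), the map $(X^{(l-1)},\theta_l)\mapsto(X^{(l)},\theta_l)$ has discrete fibers. Therefore

$$\dim S_l\ge\dim S_{l-1}-\delta_l,\qquad a_l\le a_{l-1}+\delta_l. \tag{B.2}$$

*A block with $\delta_l=0$.* Now $T_l$ is open in $S_{l-1}\times\mathbb C^{2d_x+1}$. Fix $\xi\in S_{l-1}$, with tangent space $\mathcal T$. The derivative of the block on $\mathcal T\times\mathbb C^{2d_x+1}$ has rank at most $\dim S_l$ for an open set of $\theta_l=(v,u,b)$. By the identity theorem, this holds for every $\theta_l$ that avoids the poles.

At $v=0$, the image of this derivative contains

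$$\mathcal T+\mathbb C^{d_x}\otimes\big(\sigma(u^\top\xi_i+b)\big)_{i\le m}.$$

By Lemma 1, at most $m$ spaces of the second kind together span $\Delta_{l-1}$. One of them therefore adds at least $a_{l-1}/m$ dimensions to $\mathcal T$, and

$$a_l\le a_{l-1}-\lceil a_{l-1}/m\rceil. \tag{B.3}$$

*Counting.* Let $\phi(a)=\sum_{s=1}^a1/\lceil s/m\rceil$. Then $\phi(a_0)=\phi(md_x)\le m(1+\ln d_x)$. Suppose that every $a_l$ is positive. By Eq. (B.3), each of the at least $H-c$ blocks with $\delta_l=0$ lowers $\phi$ by at least one. By Eq. (B.2), the other blocks raise it by at most $c$ in total. This gives $H<m(1+\ln d_x)+2c$, contrary to the assumption on $H$.

Hence $a_l=0$ for some $l$. The manifold $S_H$ lies in $\Delta_l$, and multiplication by $Q$ is constant on it, so $\dim S_H\le(d_x-k)\kappa_l$. Summing Eq. (B.2) gives $c-c_l\ge k\kappa_l$. With Eq. (B.1) we get $c\ge km$, a contradiction.

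Thus $F_Q$ is open by Proposition 3. The claim about local minima follows as in the proof of Theorem 1. □

**Proof of Theorem 4.** Take a real analytic submanifold of codimension $c$ in the fiber, sufficiently close to $\theta$. All its points are collision-free local minima with invertible block Jacobians. They share the row vectors $D_i=\partial\ell(h,y_i)/\partial h$ evaluated at the predictions. Some $D_i$ is nonzero, because $L>L^*$.

Let $J_{l,i}$ be the Jacobian of block $l$ at $x_i^{(l-1)}$. For a unit $j$ in block $l$, stationarity in $v_j$ reads

$$\sum_iZ_{ji}\,D_iWJ_{H,i}\cdots J_{l+1,i}=0.$$

These identities extend to a local complexification of the submanifold, which is a patch of codimension $c$. The coefficient vectors $D_iWJ_{H,i}\cdots J_{l+1,i}$ are not all zero. Since $\sigma'$ is rational in $e^{\omega t}$, their entries lie in the field generated by $\theta$ and the $E_{j'}$ with $j'>j$. Moreover $N^{(l-1)}=0$.

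Adjoin the $E_j$ to $\mathbb C(\theta)$ in decreasing order. Lemma 3(iii) gives $\operatorname{td}(\theta,E)\le p+q-(d_z-\tau)$, so $c\ge d_z-\tau$ by Lemma 3(i). Lemma 3(ii) and $\operatorname{td}(E)\le q$ give $c\ge\tau$. Adding the two bounds yields $c\ge d_z/2$. □

## Appendix C. On the assumptions of Theorem 1

The first two examples below sit at affine predictors, as in the constructions of Ding et al. (2022).

**Proposition 4.** *Let $d_x=d_y=1$, $d_z\ge2$ and $\ell(h,y)=|h-y|^2$, and let $\sigma$ be tanh, sigmoid or sine. A local minimum that is not global exists in each of the following cases.*

*(i) Complex weights, any $m\ge2d_z+4$ distinct inputs, and suitable real targets.*

*(ii) Real weights, any $d_z$, any $m\ge3$ distinct inputs, and a nonempty open set of targets.*

*(iii) Complex weights, $\sigma=\sin$, one unit in the first block, any $d_z$, any $m\ge5$, and suitable distinct inputs and real targets.*

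**Proof.** Let $h^0$ be the real prediction vector at a base point, and let $y=h^0-r$ with $r$ real. Then

$$m(L-L_0)=\|h-h^0\|^2+2\operatorname{Re}\,r^\top(h-h^0), \tag{C.1}$$

where $L_0$ is the loss at the base point.

For (i) and (ii), take the base point $W=1$, $v_j=1$, $u_j=0$, $b_j=\beta$. Here $\beta$ is real, and neither $\sigma$ nor any of its derivatives vanishes at $\beta$. The predictor at this point is affine. Put $u=(u_j)_j$. Nearby, for each fixed $s\ge2$ and uniformly for bounded $x$,

$$\partial_x^sh=W\sum_jv_j\sigma^{(s)}(b_j)u_j^s+O(\|u\|^{s+1}). \tag{C.2}$$

This follows from the chain rule by induction on $l$, using $\partial_xx^{(l)}=1+O(\|u\|)$ and $\partial_x^sx^{(l)}=O(\|u\|^s)$.

(i) Choose $r\ne0$ orthogonal to all polynomials of degree at most $2d_z+2$ on the inputs. By Taylor's theorem and Eq. (C.2), the last term of Eq. (C.1) is $O(\|u\|^{2d_z+3})$.

By the Vandermonde determinant, the sums $\sum_ju_j^s$ for $2\le s\le d_z+1$ vanish together only at $u=0$. By compactness and homogeneity, one of them always has modulus at least $\gamma\|u\|^s$, for a fixed $\gamma>0$. The $s$-th divided difference of $h-h^0$ is an average of $\partial_x^sh/s!$. Eq. (C.2) therefore gives $\|h-h^0\|\ge\gamma'\|u\|^{d_z+1}$ near the base point, with $\gamma'>0$. Hence Eq. (C.1) is nonnegative there.

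(ii) Choose $r$ orthogonal to the affine functions, with $\sigma''(\beta)\sum_ir_ix_i^2>0$. The last term of Eq. (C.1) equals

$$\Big(\sum_ir_ix_i^2\Big)W\sum_jv_j\sigma''(b_j)u_j^2+O(\|u\|^3),$$

which is nonnegative for nearby real weights. Varying $r$, $W$ and the common value of the $v_j$ gives an open set of targets.

Neither minimum is global. The last unit alone can supply the intercept of $h^0$. By Lemma 1, the first unit can then add a small multiple of a feature that is not orthogonal to $r$, which lowers the loss.

(iii) Choose $v$ so large that $x+v\sin x=0$ has $m$ distinct real roots, and use them as inputs. Take $(v_1,u_1,b_1)=(v,1,0)$, all other $v_j=0$, and $W=1$. Then $h^0=0$. Let $J$ be the derivative of $X^{(1)}$ with respect to $(v_1,u_1,b_1)$.

The columns of $[\mathbf 1\ J]$ are nonzero multiples of the vectors $1$, $x_i$, $x_i\cos x_i$ and $\cos x_i$. A linear relation among them would give

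$$(\alpha_0+\alpha_1x)^2=(\alpha_2+\alpha_3x)^2(1-x^2/v^2)$$

at five or more points, and hence identically. This forces all $\alpha_s$ to vanish, so the matrix has rank four.

Let $\delta$ be the perturbation of the first block, and let $g$ be the function computed by the rest of the perturbed network. Then

$$h=g(0)\mathbf 1+g'(0)J\delta+O(\|\delta\|^2),$$

with $g'(0)$ close to $1$. Choose a small $r\ne0$ orthogonal to the columns of $[\mathbf 1\ J]$. Eq. (C.1) is then at least $(\gamma-C\|r\|)\|\delta\|^2\ge0$, for positive constants $\gamma$ and $C$.

This minimum is not global. By Lemma 1, some network has $X^{(H)}r\ne0$, and a small $W$ of suitable sign then gives a lower loss. □
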